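# Tight Bounds for Searching the Twisted Sequences Neighborhood of the Traveling Salesman Problem by Dynamic and Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Ergun and Orlin search the twisted sequences neighborhood of an $n$-city tour by dynamic programming in $O(n^7)$ time, and the weak 2-exchange dynasearch neighborhood in $O(n^3)$ time. We determine how far these bounds can be improved by dynamic programs that use only additions and minimizations in an order independent of the distances. The optimal orders are $n^6$ and $n^3$. The lower bounds are unconditional, hold for metric distances, and extend to all linear programs whose constraints are independent of the distances. We also show that the smallest distance-independent shortest path formulation of the twisted sequences neighborhood has $n^{\Theta(\log n)}$ arcs. Outside these models the exponent 6 can be beaten. Using recent algorithms for the $(\min,+)$ matrix product, we find the best twisted tour in $O(n^{5.993})$ time for symmetric, polynomially bounded integer distances. Conversely, testing local optimality is at least as hard as detecting a 6-clique of negative weight in a graph with $\Theta(n)$ vertices.

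**Subject classifications:**

Traveling Salesman: Complexity of very large scale neighborhood search.

Dynamic Programming: Lower bounds for recursions and state space graphs.

Linear Programming: Extended formulations.

## Section 1. Introduction

An exponentially large neighborhood is useful in local search only if its best member can be found quickly. For the traveling salesman problem (TSP), a standard way to find it is dynamic programming; see Deĭneko and Woeginger (2000) for a survey.

Ergun and Orlin (2003) showed that many of these dynamic programs can be read off from a recursive definition of the neighborhood. In all of their examples but one, the outcome is a shortest path problem in a state space graph. The exception is the twisted sequences neighborhood, which consists of the tours obtained by nested or disjoint reversals (Aurenhammer 1988). Their dynamic program for it, like that of Deĭneko and Woeginger, takes $O(n^7)$ time.

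One factor of $n$ can be saved by regrouping the recursion, in the manner of the grammar-based solvers of Bompadre and Orlin (2005) and Eisner and Tromble (2006). We do not claim that step as new. The regrouped recursion enumerates six indices: three positions in the current tour, and three cities at which subsequences are attached. A distance involves only two cities, so one might hope for further savings. We show, however, that reversals can move an index between these two roles. As a result, an arbitrary cost can be charged to each of the fifteen pairs of indices.

Our contributions are as follows. Distances are symmetric throughout, and the models of computation are defined in Section 2.

1. The smallest $(\min,+)$ dynamic program and the smallest linear program for the twisted sequences neighborhood both have size $\Theta(n^6)$. For the weak 2-exchange dynasearch neighborhood, both have size $\Theta(n^3)$.
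2. The smallest state space graph for the twisted sequences neighborhood has $n^{\Theta(\log n)}$ arcs. Ergun and Orlin ask whether state space graphs can be generated automatically from recursions. For this recursion, no shortest path formulation of polynomial size exists.
3. For polynomially bounded integer distances, an algorithm outside these models finds the best twisted tour in $O(n^{5.993})$ time. Every exponent attained for this problem is also attained for detecting a negative 6-clique with polynomially bounded integer weights.

We know of no earlier superquadratic lower bound for either neighborhood, and of no earlier algorithm for the best twisted tour with an exponent below 6. The closest work on TSP neighborhoods gives conditional lower bounds for a single $k$-exchange, by reductions from clique and subgraph problems (Marx 2008, de Berg et al. 2016, Cygan, Kowalik, and Socała 2017, Bonnet et al. 2019). Bringmann and Wellnitz (2017) used cliques to explain the exponent 6 in a different problem, the parsing of tree-adjoining grammars.

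Unconditional bounds are known for labeling a graph $H$ with $q$ labels. For fixed $H$, monotone circuits need size $\Theta(q^{\mathrm{tw}(H)+1})$ and monotone branching programs need size $\Theta(q^{\mathrm{pw}(H)+1})$, where tw and pw denote treewidth and pathwidth (Komarath, Pandey, and Rahul 2020; see also Schnorr 1976, and Hrubeš and Yehudayoff 2016). Our main construction places such labeling problems inside the two neighborhoods. For linear programs we also need a bound with the exact exponent, which we prove in Section 4. Gajarský, Hliněný, and Tiwary (2015) give related bounds for linear programs that do not determine the exponent.

Section 2 contains definitions, and Section 3 contains the main construction. Sections 4, 5, and 6 prove the three results in turn. Section 7 concludes.

## Section 2. Definitions and Background

### The Two Neighborhoods

The cities are $1,\dots,n$, the distances are $c(i,j)=c(j,i)$, and the current tour is $T^I=\langle 1,\dots,n\rangle$. We write $[i,j]$ for $\langle i,\dots,j\rangle$, $Rev(A)$ for the reverse of $A$, and $A\star B$ for concatenation.

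**The Twisted Sequences Neighborhood $N_{TS}$.**

1. A single city is a twisted sequence.
2. If $A$ and $B$ are twisted and $\max(A)=\min(B)-1$, then $A\star B$ and $Rev(A\star B)$ are twisted.
3. $N_{TS}$ consists of the twisted sequences on all $n$ cities.

The reverse of a twisted sequence is twisted. Twisted sequences are also closed under *substitution*. That is, let $I_1,\dots,I_m$ be consecutive intervals of cities, and replace each entry $s$ of a twisted sequence on $\{1,\dots,m\}$ by a twisted sequence on $I_s$. Then the result is twisted. This follows by induction on Rule 2, where in the case $Rev(A\star B)$ one substitutes the reversed pieces into $A$ and $B$.

The *weak 2-exchange dynasearch neighborhood* $N_{WDS}$ consists of the tours
$$\langle 1\rangle\star Rev[i_1+1,i_2]\star\cdots\star Rev[i_{k-1}+1,i_k],\qquad 1=i_1<\dots<i_k=n .$$

### Three Ways of Searching a Neighborhood

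For a neighborhood $N$, let $P(N)$ be the convex hull of the edge incidence vectors of its tours. The following objects may depend arbitrarily on $n$, but not on $c$.

1. A *$(\min,+)$ program* for $N$ is a list of lines. Each line is a linear form in $c$ with real coefficients, the sum of two earlier lines, or the minimum of two earlier lines. For every metric $c$, the last line must equal the cost of a best tour of $N$. The *size* is the number of minimum lines.
2. A *state space graph* for $N$ is an acyclic digraph with an origin and a destination, whose arc costs are linear forms in $c$. A path from the origin to the destination is *complete*. For every metric $c$, a shortest complete path must have the cost of a best tour of $N$.
3. A *linear program of size $r$* for a polytope $P$ is a polyhedron, given by $r$ inequalities and any number of equations, together with a linear map of it onto $P$. The least such $r$ is the *extension complexity* $\mathrm{xc}(P)$.

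All of the dynamic programs of Ergun and Orlin are $(\min,+)$ programs. The model excludes branching on the data and subtracting a computed minimum.

We say that a polytope $Q$ *embeds in* $P$ if $Q$ is obtained from a face of $P$ by deleting coordinates. This relation is transitive, and it implies $\mathrm{xc}(Q)\le \mathrm{xc}(P)$. Part (b) of the next lemma is a version of a result of Martin, Rardin, and Campbell (1990).

**Lemma 1.** (a) If every metric $c$ has the same minimum over a polytope $P'$ as over $P(N)$, then $P(N)$ is a face of $P'$. (b) If $N$ has a $(\min,+)$ program of size $r$, then $\mathrm{xc}(P(N))\le 2r$.

**Proof.** (a) Let $F$ be the face of $P'$ minimizing the all-ones vector $\mathbf 1$. The minimum value is $n$. Take any real vector $c$. For all sufficiently small $\delta>0$, the vector $\mathbf 1+\delta c$ is a metric, and its minimum over $P'$ is $n+\delta\min_{y\in F}cy$. Its minimum over $P(N)$ is $n+\delta\min_{y\in P(N)}cy$. Thus every $c$ has the same minimum over $F$ as over $P(N)$, and $F=P(N)$.

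(b) For all real $c$, each line equals the minimum of $cy$ over a fixed polytope. This polytope is a point, a Minkowski sum, or the convex hull of a union, according to the kind of line. Let $P'$ be the polytope of the last line.

Introduce a variable for each line. Impose the defining equation for each linear form and each sum. For each minimum $v=\min(v',v'')$, impose $v\le v'$ and $v\le v''$. The maximum of the last variable is the output of the program. Since $c$ occurs only in right-hand sides, the dual is $\min\{c\,\pi(z):z\in R\}$, where the polyhedron $R$ and the linear map $\pi$ are independent of $c$. Hence $\pi(R)=P'$. The only inequalities of $R$ are $2r$ sign constraints. Now apply (a). ♦

### The Regrouped Recursion

Let $C$ be the distance matrix, and let $\otimes$ be the $(\min,+)$ matrix product. For $0\le a<b\le n$, let $D_{ab}(i,j)$ be the least path cost of a twisted sequence on $\{a+1,\dots,b\}$ that starts at $i$ and ends at $j$, or $\infty$ if there is none. The only finite entry of $D_{a-1,a}$ is $D_{a-1,a}(a,a)=0$. For $b-a\ge2$, Rule 2 gives
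$$M_{ab}=\min_{a<k<b}\,(D_{ak}\otimes C)\otimes D_{kb},\qquad D_{ab}=\min\{M_{ab},M_{ab}^{\mathsf T}\},\tag{1}$$
where the minima are entrywise. A best tour costs $\min_{i\ne j}\{D_{0n}(i,j)+c(j,i)\}$.

**Lemma 2.** $N_{TS}$ has a $(\min,+)$ program with $O(n^6)$ lines.

**Proof.** Recursion (1) uses $O(n^3)$ products of $n\times n$ matrices. The positions of the infinite entries do not depend on $c$, so the terms containing them can be omitted. ♦

## Section 3. Labeling Problems Inside the Neighborhoods

Let $H$ be a connected graph. A *labeling* $x$ gives each vertex $u$ a label $x_u\in\{1,\dots,q\}$. Its vector $\psi(x)$ has a coordinate for each edge $uv$ and each pair of labels $(i,j)$. This coordinate is 1 if $(x_u,x_v)=(i,j)$, and 0 otherwise. Let $L(H,q)$ be the convex hull of these vectors.

We embed $L(H,q)$ in $P(N_{TS})$ in two steps. First we describe, by a *pattern*, how to cut the current tour and reconnect the pieces. Then we give each cut $q$ possible locations, one for each label.

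### Patterns

A *pattern* has *cuts* $0,\dots,m$, each with a color, and *segments* $1,\dots,m$. Segment $s$ has a left end at cut $s-1$ and a right end at cut $s$. An end has the color of its cut.

The pattern also has a *route*, which is a twisted sequence of the segments together with a direction for each segment. The end at which the route leaves one segment and the end at which it enters the next form a *joint*. The two ends that lie in no joint are *free*.

A segment is *short* if its two cuts have the same color, and *long* otherwise. A *site* is a maximal run of consecutive cuts of one color. Two cuts of the same color are *tied* if they bound a short segment or carry the two ends of a joint. The ties divide the cuts into connected *components*. The pattern is *coherent* if each color forms one component.

A pattern is a *model* of $H$ if it has the following properties.

*Property 1.* It is coherent, and its colors are the vertices of $H$.

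*Property 2.* For each edge $uv$ of $H$, some joint has colors $u$ and $v$.

*Property 3.* If a site is a single cut, then that cut carries two ends, and they lie in two different joints.

**The Triangle Model.** Color the cuts $0,\dots,6$ by $u,u,v,u,w,u,u$. Let the route visit the segments in increasing order, traversing 1 and 6 forward and the others backward. The joints connect the pairs of cuts $\{1,2\}$, $\{1,3\}$, $\{2,4\}$, $\{3,5\}$, and $\{4,5\}$. The second and fourth joints make the pattern coherent. The others have colors $uv$, $vw$, and $wu$. Property 3 holds at cuts 2, 3, and 4, so this is a model of $K_3$.

### Models of $K_6$ and of Trees

A pattern has *type* $(u\mid v,w\mid z)$ if its first cut has color $u$, its last cut has color $z$, and its free ends have colors $v$ and $w$, in either order. We use two basic patterns, both coherent.

1. $Stay(u)$ is one short segment of color $u$. Its type is $(u\mid u,u\mid u)$.
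2. $Flip(u,v)$, for $u\ne v$, has cuts colored $u,u,v,v$. Its route takes the three segments in increasing order, with only the middle one backward. Its type is $(u\mid u,v\mid v)$, and both of its joints have colors $u$ and $v$.

Two patterns can be *concatenated* if the last cut of the first has the same color as the first cut of the second. We identify these cuts and choose one free end in each pattern. After reversing either route if necessary, the first route finishes at its chosen end and the second starts at its chosen end. The new route is the first followed by the second, and it is twisted by Rule 2. All old joints remain, and the chosen ends form one new joint.

In any concatenation of basic patterns, every cut bounds a short segment. Property 3 is then automatic.

Consider a pattern of type $(u\mid v,w\mid z)$ with $w\ne z$. To *exchange* $z$ and $w$, append $Flip(z,w)$ and join free ends of color $w$. The type becomes $(u\mid v,z\mid w)$, and a joint with colors $w$ and $z$ appears. No new component arises. The component of the old last cut now contains the new free end, and the component of the joined free end now contains the new last cut. Symmetrically, we exchange the color of the first cut with that of a free end by prepending a $Flip$. Exchanging the same two colors again restores the type.

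**Lemma 3.** $K_6$ has a model.

**Proof.** For distinct colors $u,v,w,z$, we first build a coherent pattern $Quad(u\mid v,w\mid z)$ that has the indicated type and has a joint for each of the six pairs of colors.

Concatenate $Flip(u,v)$, $Flip(v,w)$, and $Flip(w,z)$. Leave free the end of color $v$ in the first and the end of color $w$ in the third. The result has the required type. It is coherent because each color occupies one site.

Double exchanges now supply joints for the pairs $uv$, $uw$, $zv$, and $zw$. Next exchange $u$ and $v$, which gives type $(v\mid u,w\mid z)$. Double exchanges supply the pairs $vw$ and $uz$. Finally, exchange $u$ and $v$ again. This completes $Quad(u\mid v,w\mid z)$.

Now use colors $1,\dots,6$ and concatenate
$$Quad(1\mid 4,5\mid 2),\qquad Quad(2\mid 5,6\mid 3),\qquad Quad(3\mid 6,4\mid 1),$$
joining the free ends of color 5 and the free ends of color 6. Any two colors occur together in one of these three patterns, so Property 2 holds.

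Colors 2 and 3 each form one component, through the identified cuts. Colors 5 and 6 each form one component, through the new joints. The type is $(1\mid 4,4\mid 1)$. Color 1 has two components, one containing the first cut and one containing the last. Color 4 has two components, each containing a free end.

Exchange the color of the last cut with that of a free end, which gives type $(1\mid 4,1\mid 4)$. One component of color 4 now contains the last cut, and the other contains a free end. Appending $Stay(4)$, joined to that free end, merges them. One component of color 1 contains the first cut, and the other contains a free end. Prepending $Stay(1)$, joined to that free end, merges them. The pattern is now coherent. ♦

**Lemma 4.** A tree with $t$ vertices has a model with at most $8t-7$ segments.

**Proof.** Root the tree at $v$. We construct such a model, of type $(v\mid v,v\mid v)$, by induction. If $t=1$, use $Stay(v)$.

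Otherwise, let $u$ be a child of $v$, and let $\Pi_u$ be the model of its subtree. Concatenate $Flip(v,u)$, $\Pi_u$, and $Flip(u,v)$, joining free ends of color $u$. The type is $(v\mid v,v\mid v)$. Every color forms one component except $v$, which has one in each $Flip$. Append $Stay(v)$, joined to the free end that remains in the first $Flip$. This merges the two components.

Concatenate the patterns so obtained for all children of $v$. They share only the color $v$, which is connected through the identified cuts, so the result is a model. If the subtree at $u$ has $t_u$ vertices, the number of segments is at most $\sum_u\big((8t_u-7)+7\big)=8(t-1)$. ♦

### From a Model to a Face

Fix a model of $H$ with $m$ segments, and let $n\ge 9(m+1)q$. Let $\alpha$ and $\beta$ be the free ends at which the route starts and finishes. Add a dummy segment 0 with right end $\lambda$ at cut 0, and a dummy segment $m+1$ with left end $\rho$ at cut $m$. The switch in the following construction is a variant of the diamond of Papadimitriou and Steiglitz (1977).

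**The Graph $\Gamma$ on the Cities $1,\dots,n$.**

1. A *link* is a run of three consecutive cities. The first link is $[1,3]$. It is followed by $q$ consecutive *cells* for each site, with the sites taken from left to right. The cells of each site are numbered $1,\dots,q$.
2. If a site has cuts $s,\dots,s+j$, each of its cells consists of an opening link, $j$ *switches* of three links each, and a closing link. In all, this uses at most $9(m+1)q$ cities. Any remaining cities come at the end.
3. In a switch, the first and last cities of the three links are called $a_1,a_2$; $a_3,a_4$; and $a_5,a_6$.
4. Each end $\varepsilon$ at a site has a *port* $\varepsilon[i]$ in cell $i$ of that site. For a site with cuts $s,\dots,s+j$, the ports are as follows.
   - For the right end of segment $s$, the port is the last city of the opening link.
   - For the left and right ends of the short segment $s+h$, where $1\le h\le j$, the ports are $a_2$ and $a_5$ of switch $h$.
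   - For the left end of segment $s+j+1$, the port is the first city of the closing link.
5. The *base edges* of $\Gamma$ are the edges of $T^I$ other than $\{3,4\}$. The *chords* are $\{a_1,a_4\}$ and $\{a_3,a_6\}$ in each switch.
6. Each joint $\{\varepsilon,\varepsilon'\}$ gives *cross edges* $\{\varepsilon[i],\varepsilon'[i']\}$. These are present for all $i,i'$ if the two ends have different colors, and only for $i=i'$ if they have the same color. The remaining cross edges are $\{3,\lambda[i]\}$, $\{4,\alpha[i]\}$, and $\{\beta[i],\rho[i']\}$, for all $i,i'$.

No port lies on a chord. Two ports are consecutive cities only in a cell without switches, and by Property 3 no cross edge connects them. Hence the three kinds of edges are disjoint.

For a labeling $x$, select cell $x_u$ in every site of color $u$. We define sequences $B_0,\dots,B_{m+1}$ from the ports in the selected cells.

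- For a long segment $s$, $B_s$ is the increasing run from its left port to its right port.
- For a short segment $s$, $B_s=Rev[a_1,a_2]\star Rev[a_3,a_4]\star Rev[a_5,a_6]$ in its switch. This is a path from $a_2$ to $a_5$ that uses both chords.
- $B_0$ is the run from city 4 to the port of $\lambda$, and $B_{m+1}$ is the run from the port of $\rho$ to city $n$.

These are twisted sequences on consecutive intervals that partition $\{4,\dots,n\}$. Obtain $A_x$ from the route by replacing each segment $s$ with $B_s$ if it is traversed forward, and with $Rev(B_s)$ otherwise. Let
$$T_x=[1,3]\star Rev(B_0)\star A_x\star B_{m+1}.$$
Then $T_x$ is a Hamiltonian cycle of $\Gamma$, and $T_x\in N_{TS}$ by substitution. For the triangle model, $T_x$ is a concatenation of reversed intervals in increasing order, with single cities counted as intervals. In that case $T_x\in N_{WDS}$.

**Lemma 5.** The Hamiltonian cycles of $\Gamma$ are exactly the tours $T_x$. If the edge $\{3,4\}$ is added to $\Gamma$, the only new Hamiltonian cycle is $T^I$.

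**Proof.** Consider a Hamiltonian cycle of $\Gamma$ with $\{3,4\}$ added. The middle city of a link has degree 2. So the cycle contains both edges of each link, and exactly one further edge at each outer city of the link.

In a switch, $a_3$ is adjacent on the cycle to $a_2$ or $a_6$, and $a_4$ is adjacent to $a_5$ or $a_1$. The pair $\{a_2,a_3\},\{a_1,a_4\}$ closes a subtour, and so does the pair $\{a_3,a_6\},\{a_4,a_5\}$. Two cases remain.

- The switch is *idle*: the cycle uses $\{a_2,a_3\}$ and $\{a_4,a_5\}$. Then it uses the two base edges that leave the switch, and no cross edge at $a_2$ or $a_5$.
- The switch is *active*: the cycle uses both chords. Then it uses neither base edge that leaves the switch, and one cross edge at each of $a_2$ and $a_5$.

Neighboring switches share a base edge, so all switches of a cell are in the same state. We call this the state of the cell. A cell without switches is called active if the base edge between its ports is unused, and idle otherwise. In all cases, each port of an active cell meets exactly one cross edge of the cycle, and no port of an idle cell meets any.

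For a joint $\{\varepsilon,\varepsilon'\}$, the cross edges at ports of $\varepsilon$ lead only to ports of $\varepsilon'$, and conversely. Thus the sites of $\varepsilon$ and $\varepsilon'$ have equally many active cells. By Properties 1 and 2 and the connectivity of $H$, the joints connect all sites. So every site has the same number of active cells. The cross edges at ports of $\lambda$ are exactly those at city 3, so this number equals the number of cross edges used at city 3.

If the cycle uses $\{3,4\}$, this number is 0, and the cycle is $T^I$. Otherwise each site has exactly one active cell. A joint whose ends have the same color forces the active cells of its sites to have the same index. By coherence, the active cells are those selected by some labeling $x$. The active cells determine all edges of the cycle, so the cycle is $T_x$. ♦

**Theorem 1.** If a connected graph $H$ has a model with $m$ segments and $n\ge 9(m+1)q$, then $L(H,q)$ embeds in $P(N_{TS})$. If $n\ge 63q$, then $L(K_3,q)$ embeds in $P(N_{WDS})$.

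**Proof.** Take the face on which all edges outside $\Gamma$ have value 0. By Lemma 5, its vertices are the incidence vectors of the tours $T_x$. For each edge $uv$ of $H$, choose a joint whose ends $\varepsilon$ and $\varepsilon'$ have colors $u$ and $v$, and put
$$e_{uv}(i,j)=\{\varepsilon[i],\varepsilon'[j]\}.$$
These edges are distinct, and $T_x$ uses $e_{uv}(i,j)$ exactly when $(x_u,x_v)=(i,j)$. Deleting all other coordinates maps $T_x$ to $\psi(x)$. The second statement uses the triangle model, for which $m=6$. ♦

## Section 4. Dynamic Programs and Linear Programs

The polytope $L(K_k,q)$ has $q^k$ vertices. We show that, for fixed $k$, no linear program improves on listing them by more than a constant factor. The proof uses the covering method of Yannakakis (1991) and the unique disjointness inequalities of Fiorini et al. (2015). We bound the covering sets with sunflowers, which Razborov (1985) used for the monotone complexity of cliques.

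A *sunflower* is a family of distinct sets whose pairwise intersections are all equal. By the lemma of Erdős and Rado (1960), any family of more than $k!\,p^k$ sets of size $k$ contains a sunflower with $p+1$ members.

**Theorem 2.** Let $k\ge2$, and let $\gamma_k=k!\sum_{p\ge1}p^k(1-2^{-k})^{p-1}$, which is finite. Then $\mathrm{xc}(L(K_k,q))\ge q^k/\gamma_k-1$.

**Proof.** Regard a labeling $x$ as the $k$-element set of pairs $(u,x_u)$. For any set $Z$ of vertex-label pairs, let
$$f_Z(x)=(|Z\cap x|-1)^2=1-|Z\cap x|+2\binom{|Z\cap x|}{2}.$$
This is a sum of terms that each depend on at most two labels. It is therefore an affine function of $\psi(x)$. That function is nonnegative at every vertex, and hence on all of $L(K_k,q)$.

Consider a linear program of size $r$, and fix a preimage of each $\psi(x)$. Let $\sigma_l(x)\ge0$ be the slack of inequality $l$ at this preimage, and let $\sigma_0(x)=1$. By Farkas' lemma, there are multipliers $\mu_l(Z)\ge0$ such that
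$$f_Z(x)=\sum_{l=0}^r\mu_l(Z)\,\sigma_l(x)\quad\text{for all } Z \text{ and } x.$$
Let $X_l=\{x:\sigma_l(x)>0\}$ and $\mathcal Z_l=\{Z:\mu_l(Z)>0\}$. Then:

1. If $x\in X_l$ and $Z\in\mathcal Z_l$, then $|Z\cap x|\ne1$.
2. If $Z\cap x=\varnothing$, then $x\in X_l$ and $Z\in\mathcal Z_l$ for some $l$.

Choose $Z$ at random, including each vertex-label pair independently with probability $1/2$. By the second fact,
$$q^k\le\sum_{l=0}^r\ \sum_{x\in X_l}\Pr[\,Z\in\mathcal Z_l\mid Z\cap x=\varnothing\,].\tag{2}$$

Fix $l$. For $x\in X_l$, let $p(x)\ge 1$ be the largest size of a sunflower in $X_l$ that has $x$ as a member. At most $k!\,p^k$ members of $X_l$ have $p(x)=p$, since otherwise $p+1$ of them would form a sunflower.

Suppose that $p(x)=p$, and let $y_1,\dots,y_{p-1}$ be the other members of such a sunflower. The sets $y_i\setminus x$ are nonempty and pairwise disjoint. Conditioned on $Z\cap x=\varnothing$, the events $|Z\cap y_i|=1$ are therefore independent, and each has probability at least $2^{-k}$. By the first fact, none of them occurs if $Z\in\mathcal Z_l$.

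The term of $x$ in (2) is thus at most $(1-2^{-k})^{p-1}$. Each inner sum is at most $\gamma_k$, and so $q^k\le(r+1)\gamma_k$. ♦

**Theorem 3.** The least size of a $(\min,+)$ program for $N_{TS}$ and the extension complexity of $P(N_{TS})$ are both $\Theta(n^6)$. For $N_{WDS}$, both quantities are $\Theta(n^3)$.

**Proof.** Let $m$ be the number of segments in the model of Lemma 3, which is a constant. Put $q=\lfloor n/(9(m+1))\rfloor$. Theorems 1 and 2 give $\mathrm{xc}(P(N_{TS}))=\Omega(n^6)$. With $q=\lfloor n/63\rfloor$, they give $\mathrm{xc}(P(N_{WDS}))=\Omega(n^3)$.

Lemma 2 gives a $(\min,+)$ program of size $O(n^6)$ for $N_{TS}$. Theorem 2 of Ergun and Orlin (2003) gives a state space graph with $O(n^3)$ arcs for $N_{WDS}$, and hence a $(\min,+)$ program of that size. Lemma 1(b) transfers the lower bounds to $(\min,+)$ programs and the upper bounds to linear programs. ♦

The constants in these lower bounds are very small, so the theorem concerns only the order of growth.

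## Section 5. State Space Graphs

Recursion (1) combines two states at a time, whereas a shortest path recursion extends a single state. We use the trees of Lemma 4 to show that this difference cannot be removed at polynomial cost.

Let $H_h$ be the complete ternary tree of height $h$. For a set $F$ of its edges, let $\partial F$ be the set of vertices that meet both an edge in $F$ and an edge outside $F$. The next lemma is a standard argument from graph searching (Parsons 1978).

**Lemma 6.** For $h\ge1$, every ordering of the edges of $H_h$ has a prefix $F$ with $|\partial F|\ge h$.

**Proof.** For $h=1$, take the first edge. For $h>1$, let $H^1,H^2,H^3$ be the subtrees at the children of the root. By induction, there are prefixes $F_i$ such that $F_i\cap E(H^i)$ has at least $h-1$ boundary vertices within $H^i$. Number the subtrees so that $F_1\subseteq F_2\subseteq F_3$.

Then $F_2$ contains an edge of $H^1$ and omits an edge of $H^3$. The graph $H_h-V(H^2)$ is connected and contains both edges, so it contains a vertex of $\partial F_2$. At least $h-1$ further vertices of $\partial F_2$ lie in $H^2$. ♦

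The next proof combines normalizations due to Fiorini and Pashkovich (2013) with the counting argument of Komarath, Pandey, and Rahul (2020).

**Lemma 7.** Let each arc of an acyclic digraph carry a vector, and let the vector of a path be the sum over its arcs. Suppose that $h\ge 1$, that $q\ge2$, and that $L(H_h,q)$ embeds in the convex hull of the vectors of complete paths. Then the digraph has at least $q^h$ arcs.

**Proof.** The face used in the embedding is the set of minimizers of some linear function. Use this function to give lengths to the arcs, and keep only the arcs on shortest complete paths. The complete paths that remain are exactly those whose vectors lie in the face. After deleting coordinates, their vectors have convex hull $L(H_h,q)$. For each labeling $x$, fix a complete path with vector $\psi(x)$.

Let $\phi(w)$ be the coordinatewise minimum of the vectors of paths from the origin to node $w$. It is zero at the origin. It is also zero at the destination, because $q\ge 2$. Add $\phi(w)-\phi(w')$ to the vector of each arc $(w,w')$. All arc vectors become nonnegative, and the vectors of complete paths do not change. Hence the vector of any part of the path of $x$ is supported within the support of $\psi(x)$.

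For a vector $y$ and a tree edge $e$, let $y(e)$ be the sum of the coordinates that belong to $e$. For an endpoint $u$ of $e$, let $y(e,u,i)$ be the sum of those coordinates in which $u$ has label $i$. Consider the linear functions
$$y(e)\qquad\text{and}\qquad y(e,u,i)-y(f,u,i),\quad\text{where } e \text{ and } f \text{ meet at } u .$$
They are constant on $L(H_h,q)$. Each therefore takes a single value on all paths from the origin to a given node $w$, since these paths can be completed in the same way.

Let $F_w$ be the set of edges $e$ for which this value of $y(e)$ is positive. Along a complete path, $F_w$ grows from the empty set to $E(H_h)$.

Say that an arc *fixes* the vertex $u$ if all labelings whose paths use the arc give $u$ the same label. An arc $(w,w')$ fixes the following vertices.

1. It fixes both endpoints of each $e\in F_{w'}\setminus F_w$. Indeed, the arc has a positive coordinate that belongs to $e$, and this coordinate names both labels.
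2. It fixes each $u\in\partial F_w$. Choose $e\in F_w$ and $f\notin F_w$ at $u$. On the path of $x$ up to $w$, the value $y(e,u,i)-y(f,u,i)$ is positive for $i=x_u$ and zero for all other $i$. These values depend only on $w$.

It follows that the arc fixes all of $\partial F$ whenever $F_w\subseteq F\subseteq F_{w'}$.

For a labeling $x$, order the tree edges as they enter the sets $F_w$ along its path, breaking ties arbitrarily. By Lemma 6, some arc of this path fixes at least $h$ vertices. Such an arc is used by at most a fraction $q^{-h}$ of all labelings. Hence there are at least $q^h$ arcs. ♦

**Theorem 4.** Every state space graph for $N_{TS}$ has at least $n^{\frac14\log_3 n-O(1)}$ arcs. There is one with $n^{O(\log n)}$ arcs.

**Proof.** Let $n$ be large, and put $h=\lfloor\log_9(n/108)\rfloor$ and $q=3^h$. The tree $H_h$ has fewer than $\frac32\cdot3^h$ vertices. By Lemma 4, it has a model with $m+1\le12\cdot3^h$. Thus $9(m+1)q\le n$, and $L(H_h,q)$ embeds in $P(N_{TS})$.

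In a state space graph, replace each arc cost by its vector of coefficients. By Lemma 1(a), $P(N_{TS})$ is a face of the convex hull of the vectors of complete paths. Lemma 7 now gives at least $3^{h^2}=n^{\frac14\log_3n-O(1)}$ arcs.

For the upper bound, call $(a,b,i,j)$ a *task* of size $b-a$ if $D_{ab}(i,j)$ is finite. Apart from the origin, the nodes are the stacks of tasks reachable by the following arcs. The destination is the empty stack.

1. For each task $(0,n,i,j)$, an arc of cost $c(j,i)$ leads from the origin to the stack that holds only this task.
2. If the top task has size 1, an arc of cost 0 removes it.
3. Otherwise, (1) expresses the value of the top task as a minimum of terms, each consisting of two tasks and one distance. For each term, an arc with that distance as its cost replaces the top task by the two tasks, with the smaller one on top.

Each arc of the last two kinds decreases $\sum(2\cdot\text{size}-1)$ over the stack, so the graph is acyclic. By induction, the distance from a stack to the destination is the sum of the values of its tasks. So this is a state space graph for $N_{TS}$.

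The $d$-th task from the bottom has size at most $n/2^{d-1}$. A stack therefore holds at most $1+\log_2 n$ of the $O(n^4)$ tasks. Each node has polynomially many outgoing arcs, and the bound follows. ♦

## Section 6. Unrestricted Algorithms

### A Faster Search

Alman and Vassilevska Williams (2026) gave the first truly subcubic algorithm for all-pairs shortest paths with polynomially bounded integer weights. We use the improvement of Saha and Ye (2026, Theorem 1.3): the $(\min,+)$ product of two $d\times d$ matrices with polynomially bounded integer entries can be computed deterministically in $\tilde O(d^{2.9963432})$ time.

We evaluate (1) in the order used in the parsing algorithm of Valiant (1975), as presented by Okhotin (2014). This groups the work into products of matrices of order up to $n^2$. Below, $\omega$ is the exponent of ordinary matrix multiplication. The *bottleneck* problem asks for a tour of the neighborhood whose longest edge is as short as possible.

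**Theorem 5.** Let $\tau>2$, and suppose that $(\min,+)$ products of order $d$ with polynomially bounded integer entries take $O(d^\tau)$ time. Then, for polynomially bounded integer distances, a best tour of $N_{TS}$ can be found in $O(n^{2\tau})$ time. In particular, it can be found deterministically in $O(n^{5.993})$ time. The bottleneck problem for $N_{TS}$ can be solved in $O(n^{2\omega+\delta})$ time for every $\delta>0$.

**Proof.** Add dummy cities at the end so that $n+1$ is a power of 2. This does not affect the subproblems on the original cities. Infinite entries are simulated by sufficiently large integers.

We maintain each $M_{ab}$ as a running minimum. Initially it is infinite, except that $M_{a-1,a}=D_{a-1,a}$. Whenever $D_{ab}$ is completed, we also store $D_{ab}\otimes C$.

For index intervals $I<K<J$ of length $\ell$, the operation $Update(I,K,J)$ includes in $M_{ab}$ the terms of (1) with $a\in I$, $k\in K$, and $b\in J$. This is one $(\min,+)$ product of block matrices of order $\ell n$.

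For intervals $I<J$ whose common length $\ell$ is a power of 2, the procedure $Fill(I,J)$ computes $D_{ab}$ for all $(a,b)\in I\times J$. It assumes that $D$ is known for all pairs within $I$ and all pairs within $J$. It also assumes that, for $(a,b)\in I\times J$, the matrix $M_{ab}$ already includes all $k$ strictly between $I$ and $J$.

If $\ell=1$, the procedure sets $D_{ab}=\min\{M_{ab},M_{ab}^{\mathsf T}\}$. Otherwise, it halves the intervals into $I_1<I_2$ and $J_1<J_2$ and executes:

1. $Fill(I_2,J_1)$.
2. $Update(I_1,I_2,J_1)$, then $Fill(I_1,J_1)$.
3. $Update(I_2,J_1,J_2)$, then $Fill(I_2,J_2)$.
4. $Update(I_1,I_2,J_2)$ and $Update(I_1,J_1,J_2)$, then $Fill(I_1,J_2)$.

Each update uses only completed matrices, and the updates in each step supply exactly the values of $k$ that the following call lacks. The running time satisfies $t(\ell)=4t(\ell/2)+O((\ell n)^\tau)$ and $t(1)=O(n^\tau)$. Since $\tau>2$, we have $t(\ell)=O((\ell n)^\tau)$.

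To process $\{0,\dots,n\}$, process its two halves recursively and then call $Fill$ on them. The total time is $O(n^{2\tau})$. An optimal tour is traced back from the stored matrices in $O(n^2)$ time per split. The result of Saha and Ye allows $\tau=2.9965$.

With Boolean products, the same procedure decides whether some twisted tour uses only edges of length at most a given threshold. Binary search over the sorted distances then solves the bottleneck problem. ♦

### Limits on Further Improvement

**Theorem 6.** Let $(k,N)$ be $(6,N_{TS})$ or $(3,N_{WDS})$. Let $G$ be a simple graph on $q$ vertices whose edge weights are integers of absolute value at most $W$, where $W\ge1$. In $O(q^2)$ operations one can construct the following instances on $n=O(q)$ cities.

(a) A metric instance with integer distances at most $4nW$, in which $N$ contains a tour shorter than $T^I$ if and only if $G$ has a $k$-clique of negative weight.

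(b) An instance with distances 1 and 2, in which the bottleneck optimum over $N$ is 1 if and only if $G$ has a $k$-clique.

**Proof.** Build $\Gamma$ from the model of $K_k$, using the vertices of $G$ as labels. Obtain $\Gamma'$ by deleting each edge $e_{uv}(i,j)$ for which $ij$ is not an edge of $G$, including those with $i=j$. By Lemma 5, the Hamiltonian cycles of $\Gamma'$ are the tours $T_x$ for which $x$ lists a $k$-clique. All of them lie in $N$. For (b), give length 1 to exactly the edges of $\Gamma'$.

For (a), give each remaining edge $e_{uv}(i,j)$ the weight of $ij$. Give cost 0 to $\{3,4\}$ and to the other edges of $\Gamma'$, and give cost $nW$ to all other pairs.

Then $T^I$ costs 0. A tour that uses one of the other pairs costs at least $nW-(n-1)W>0$. By Lemma 5, every remaining tour is some $T_x$ in $\Gamma'$, and its cost is the weight of its clique. Finally, add $3nW$ to all distances. This changes the costs of all tours equally. It also places all distances between $2nW$ and $4nW$, so they form a metric. ♦

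In particular, a bottleneck algorithm for $N_{TS}$ with exponent below $2\omega$ would improve on the exponent $2\omega$ of Nešetřil and Poljak (1985) for detecting a 6-clique.

## Section 7. Conclusions

We have shown that labeling problems on $K_6$ and on trees lie inside the twisted sequences neighborhood, and that the labeling problem on $K_3$ lies inside the weak 2-exchange dynasearch neighborhood. This settles how far the corresponding recursions of Ergun and Orlin can be improved within their own model.

1. Among $(\min,+)$ programs and linear programs, the exponent 7 for twisted sequences can be lowered to 6 and no further. The exponent 3 for weak 2-exchange dynasearch cannot be lowered.
2. A recursively defined neighborhood can have a polynomial dynamic program and no polynomial state space graph. An automatic procedure that is to remain polynomial on such recursions must be allowed to produce more than a shortest path problem.

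Two questions remain open. The first is the constant in the exponent of Theorem 4. The second is the complexity of finding the best twisted tour by an unrestricted algorithm. For polynomially bounded integer distances, Theorems 5 and 6 place it between that of detecting a negative 6-clique on $\Theta(n)$ vertices and that of a $(\min,+)$ product of order $n^2$.
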